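# Fewer Block-Solver Calls for Convex Programs with Many Blocks and Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the block-solver calls needed to approximate, within a factor $1+\varepsilon$, a min-max convex program with $K$ blocks and $M$ nonnegative coupling constraints. As in the work of Grigoriadis and Khachiyan, the solvers have relative error $O(\varepsilon)$ and may exceed a prescribed resource bound by a factor $q$. We assume that their answers depend only on their input. Let $D=K+M$, $n=\lceil\min\{qK,D\}/\varepsilon^2\rceil$ and $L=\ln\binom{D+n}{n}$. The best published bounds for potential-function schemes are of order $n\ln M$. We give a Las Vegas scheme with $O(L\sqrt{1+n/D})$ expected calls, and a Monte Carlo scheme with $O(L+K\varepsilon^{-2}\ln(2/\varepsilon))$ expected calls. Suppose that $qK\ge2$, $M\ge202$ and $\varepsilon\le1/72$. Then the better of the two bounds is optimal up to a constant factor, among schemes that output convex combinations of solver answers, whenever $\varepsilon$ is fixed or $M\ge K\varepsilon^{-2}\min\{q,\ln(2/\varepsilon)\}$. These results concern calls only; we do not bound the work done between calls.

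## 1. Introduction.

A decomposition method for a block-angular program announces prices for the shared resources, lets individual blocks respond, and combines the responses. Its usual measure of cost is the number of block problems solved. In this paper we reduce this number, and for a wide range of parameters we determine it up to a constant factor.

**1.1. The problem.** Let $B^1,\dots,B^K$ be nonempty convex compact sets, and let $f^k:B^k\to\mathbb R^M_+$ have continuous convex components. Write $B=B^1\times\dots\times B^K$ and $f(x)=\sum_k f^k(x^k)$. We consider

$$(\mathcal P):\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_m f_m(x),$$

where $M\ge2$ and $\lambda^*>0$. Given $\varepsilon\in(0,1]$, problem $(\mathcal P_\varepsilon)$ asks for $x\in B$ with $\lambda(x)\le(1+\varepsilon)\lambda^*$. Throughout, $x^*$ is an optimal solution, $e$ is a vector of ones, and $e_k$ is a unit vector. Absolute values of vectors are taken componentwise, and implied constants are absolute.

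**1.2. Price-directive decomposition.** A block solver receives prices $p$ and a bound $\mu$. It approximately minimizes $p^Tf^k$ over
$$B^k_\mu=\{x^k\in B^k\mid f^k(x^k)\le\mu e\},$$
and its answer may exceed $\mu$ by a factor $q$. The value $q=\infty$ covers solvers that ignore $\mu$.

Grigoriadis and Khachiyan [6, Theorem 3], extending work of Leighton et al. [13] on concurrent flows, solved $(\mathcal P_\varepsilon)$ with an expected number of
$$O\big(qK\ln M\,(\varepsilon^{-2}+\ln qK)\big)\tag{1.1}$$
calls. Radzik [18] removed the randomization for flows. Villavicencio and Grigoriadis [21] did so in general, and Kolmogorov [11] recently extended the cyclic method to mixed packing and covering constraints.

For $q=\infty$, a logarithmic potential was analyzed in [7]. Müller, Radke and Vygen [15] needed $O((K+M)\ln M(\varepsilon^{-2}+\ln\ln M))$ calls. Blankenburg [1] reduced this to $O((K+M)\varepsilon^{-2}\ln M)$, and proved a matching lower bound for a restricted class of algorithms. Cutting-plane methods [16] applied to the dual depend only logarithmically on $\varepsilon$, but need on the order of $KM$ calls times a logarithmic factor.

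For a single block of width $\rho$, Klein and Young [10] showed that $\Omega(\rho\varepsilon^{-2}\ln M)$ calls are necessary as long as this quantity is at most $M^{1/2-\Omega(1)}$. Grønlund, Larsen and Mathiasen [8] showed that, for bounded matrix games with $M\gg\varepsilon^{-2}$ rows, the worst-case support size of an $\varepsilon$-optimal strategy is $\Theta(\varepsilon^{-2}\ln(M\varepsilon^2))$. Their algorithm still makes on the order of $\varepsilon^{-2}\ln M$ calls.

**1.3. Results.** Put
$$D=K+M,\qquad n=\left\lceil\frac{\min\{qK,D\}}{\varepsilon^2}\right\rceil,\qquad L=\ln\binom{D+n}{n}.$$
The potential-function bounds above are of order at least $n\ln M$. We use the solvers of [6], assuming that their answers depend only on their input. Our first scheme always solves $(\mathcal P_\varepsilon)$, and its expected number of calls is
$$O\big(L\sqrt{1+n/D}\big)=\begin{cases}O\big(n\ln(2D/n)\big),& n\le D,\\ O\big(\sqrt{nD}\,\ln(2n/D)\big),& n\ge D.\end{cases}\tag{1.2}$$
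Our second scheme solves $(\mathcal P_\varepsilon)$ with probability at least $19/20$, and its expected number of calls is
$$O\big(L+\varepsilon^{-1}\sqrt{KL\ln(2/\varepsilon)}+\varepsilon^{-2}\big)=O\big(L+K\varepsilon^{-2}\ln(2/\varepsilon)\big).\tag{1.3}$$
Both bounds count calls to individual blocks. Some special cases follow.

| Setting | Earlier order | New order |
|---|---|---|
| $q=O(1)$, $M=O(K/\varepsilon^2)$ | $K\varepsilon^{-2}\ln M$ | $K\varepsilon^{-2}$ |
| $q=\infty$, fixed $\varepsilon$ | $(K+M)\ln M$ | $K+M$ |
| $q=\infty$ | $(K+M)\varepsilon^{-2}\ln M$ | $(K+M)\varepsilon^{-1}\ln(2/\varepsilon)$ |
| $q=\infty$, $M\ge K/\varepsilon^2$ | $M\varepsilon^{-2}\ln M$ | $M\ln(2/\varepsilon)$, Monte Carlo |

The bound (1.2) is always $O(n\ln M)$. It is of that same order when $M\ge n^{1+\Omega(1)}$, where no improvement is possible. More generally, let $qK\ge2$, $M\ge202$ and $\varepsilon\le1/72$, and consider schemes that output convex combinations of solver answers. Among these, (1.2) is optimal if $\varepsilon$ is fixed or $M\ge qK/\varepsilon^2$, and (1.3) is optimal if $M\ge K\varepsilon^{-2}\ln(2/\varepsilon)$.

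Our coordination steps are much heavier than those of [6]. They minimize convex functions defined by integrals, and we treat these computations as exact. Section 9.1 gives a weaker improvement of (1.1) that uses elementary steps.

The main difficulty is as follows. When the current prices are wrong by $\varepsilon$, the error may be concentrated in a fraction $\varepsilon/v$ of the blocks, each of them wrong by $v$. Finding such a block takes about $v/\varepsilon$ random calls. Bounding the number of cuts is therefore not enough, and we must bound the sum of their depths. We do this with a weighted sum of potentials, one for each scale of depth, that share a common center.

Several ingredients are borrowed. Each potential is a variant of the entropic barrier [3], and Lemma 2 is a margin version of Grünbaum's theorem [9]. Lemma 3 uses Šidák's inequality in the manner of Gluskin [5]. Potentials indexed by scale occur in contextual search [14]. The sum of depths is close to the max-regret of Bullins et al. [4], which they bound up to logarithmic factors by a minimax argument. Sampling blocks by cost goes back to [13], and checking termination by an occasional full sweep comes from [6].

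Section 2 defines solvers and cuts, and Section 3 constructs the potential. Sections 4 and 5 analyze two kinds of iteration. Section 6 describes the search for $\lambda^*$, and Section 7 proves (1.2) and (1.3). Section 8 contains the lower bound.

## 2. Approximate block solvers and cuts.

Let $1\le q\le\infty$. A *$(\delta,q)$-good block solver* takes a block $k$, a nonzero vector $p\ge0$ and a bound $\mu\in(0,\infty]$. If $B^k_\mu\neq\emptyset$, it returns $\hat x^k\in B^k_{q\mu}$ with
$$p^Tf^k(\hat x^k)\le(1+\delta)\min\{p^Tf^k(x^k)\mid x^k\in B^k_\mu\}.$$
Otherwise it may fail or return any point of $B^k$. We treat a point outside $B^k_{q\mu}$ as a failure. The answer is a function of $(k,p,\mu)$.

Fix $\delta=2^{-I}\le1/64$ with $I$ an integer, and put
$$N=\min\{D,\lceil2qK\rceil\},\qquad \nu=N/\delta^2,\qquad L_\delta=\ln\binom{D+\nu}{\nu},\qquad C_\delta=L_\delta\sqrt{1+\nu/D}.$$
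With $r_*=\min\{D,\nu\}$ and $r^*=\max\{D,\nu\}$, the standard binomial estimates give
$$L_\delta=\Theta\big(r_*\ln(2r^*/r_*)\big),\qquad \delta C_\delta=\Theta\big(\sqrt{Nr_*}\,\ln(2r^*/r_*)\big).\tag{2.1}$$
Since $r_*\ge N\ge K$, we have $\delta C_\delta=\Omega(K)$.

We work in the polytope
$$\Pi=\{c=(u,z)\in\mathbb R^M_+\times\mathbb R^K_+\mid e^Tu=e^Tz=1/2\},$$
where $z_k$ estimates the cost of block $k$ at the prices $u$. A point $c\in\Pi$ determines a price vector and a probability distribution on the blocks:
$$p=u+\frac{2\delta}{D}e,\qquad \pi_k=z_k+\frac1{2K}.$$
Note that $e^Tp\le\frac12+2\delta$.

To *probe* block $k$ at $c$ with *threshold* $\lambda$, we call a $(\delta,q)$-good solver on $(k,p,\lambda)$ and set
$$a^k=\frac{f^k(\hat x^k)}{\lambda},\qquad b=\frac{(a^k,-e_k)}{\pi_k},\qquad v=\frac{z_k-p^Ta^k}{\pi_k}-6\delta.$$
If the solver succeeds and $v\ge\delta$, we call $b$ a *cut of depth $v$ at $c$* and append it to a list.

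Put $\bar b=\|b\|_1/D$ and $\rho(b)=\delta(1+\bar b)$. Every cut satisfies
$$\|b\|_\infty\le2qK,\qquad |b|^Tc\le2,\qquad -1\le b^Tc\le-v-2\rho(b).\tag{2.2}$$
The first three inequalities follow from $\pi_k\ge1/(2K)$ and $0\le u^Ta^k\le z_k\le\pi_k$. For the last one, observe that $D\pi_k\ge1/2$ and
$$b^Tc+2\rho(b)=\frac{p^Ta^k-z_k}{\pi_k}+2\delta+\frac{2\delta}{D\pi_k}.$$

The list is *solvable* if some $c^\circ\in\Pi$ satisfies $b^Tc^\circ\ge0$ for all its cuts.

**Lemma 1.** If the list is unsolvable and all thresholds used were at most $\lambda$, then convex combinations of the returned points give an $x\in B$ with $\lambda(x)\le\lambda$.

*Proof.* Every block $k$ has contributed a cut, since otherwise any point of $\Pi$ with $z=e_k/2$ solves the list. Fix $u\ge0$ with $e^Tu=1/2$, and let $\zeta_k$ be the least value of $u^Ta^k$ over the cuts of block $k$. Then $\sum_k\zeta_k<1/2$, since otherwise some $z\le\zeta$ completes $u$ to a solution. So for every such $u$, some choice of returned points satisfies $u^Tf(\hat x)<\lambda\,e^Tu$. The minimax theorem and the convexity of $f$ complete the proof. ∎

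## 3. Potential function and price vector.

Assume that the list is solvable, and fix an integer $r$ with $N\le r\le r_*$. Divide the $D$ coordinates into $r$ groups whose sizes differ by at most one. These sizes lie between $D/(2r)$ and $2D/r$. Let $Gy\in\mathbb R^r$ be the vector of group sums of $y$, and let $[m]$ be the group containing $m$.

The conditional entropy
$$H(y)=\sum_m y_m\ln\frac{(Gy)_{[m]}}{y_m},\qquad y\in\mathbb R^D_+,$$
is concave, and $0\le H(y)\le e^Ty\,\ln(2D/r)$. If $Gy=Gy'$, the inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ gives
$$2H\Big(\frac{y+y'}2\Big)-H(y)-H(y')\ge\frac12\Delta(y,y'),\qquad \Delta(y,y')=\sum_m\frac{(y_m-y'_m)^2}{y_m+y'_m}.\tag{3.1}$$

Let $y^0=re/(\nu D)$ and
$$Q=\{y\ge0\mid e^Ty\le3,\ \ b^T(y-y^0)\ge-\rho(b)\text{ for every cut }b\}.$$
For $\theta\in\mathbb R^D$ put $W(y)=\theta^T(y-y^0)+3000\,rH(y)$. For a polytope $Q'\subseteq Q$ define
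$$Z(Q')=\int_{GQ'}\max\{\exp W(y)\mid y\in Q',\ Gy=Y\}\,dY,\qquad \Lambda_r(\theta)=\ln Z(Q).$$
Thus we integrate over the group sums and maximize within the groups.

By (3.1), $W$ has a unique maximizer $y(Y)$ on each fiber $\{y\in Q\mid Gy=Y\}$. Regard $Y$ as a random vector with density $\exp W(y(Y))/Z(Q)$. The function $\Lambda_r$ is convex, and differentiation under the integral gives
$$\nabla\Lambda_r(\theta)=E[y(Y)]-y^0.$$
Appending cuts can only decrease $\Lambda_r$.

**Lemma 2.** Suppose that $\nabla\Lambda_r(\theta)=c\in\Pi$, that $b$ is a cut of depth $v$ at $c$, and that $r\ge\min\{D,N/v^2\}$. Then appending $b$ decreases $\Lambda_r(\theta)$ by at least $1/20$.

*Proof.* Put $\bar y=c+y^0=E[y(Y)]$ and $d=-b^Tc-\rho(b)$. By (2.2), $v+\rho(b)\le d\le1$. The new constraint is $b^T(y-\bar y)\ge d$.

Let $\kappa=|b|^T\bar y$, and call $Y$ *good* if $|b|^Ty(Y)\le20\kappa$. By Markov's inequality, this event has probability at least $19/20$. We claim that, for good $Y$ and every $y$ in its fiber,
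$$|b^T(y-y(Y))|\ge d/2\quad\Longrightarrow\quad W(y)\le W(y(Y))-3.\tag{3.2}$$

If $r=D$, the fibers are points and there is nothing to prove. Otherwise $N<D$, so $\|b\|_\infty\le N$; moreover $N\le rv^2$. Since $\kappa\le2+r\bar b/\nu$,
$$N(\kappa+d)\le3N+r\delta^2\bar b\le3r\big(v^2+\rho(b)^2\big)\le3rd^2.$$
Write $y'=y(Y)$, $\Delta=\Delta(y,y')$ and $\tau=|b|^T|y-y'|\ge d/2$. By the Cauchy–Schwarz inequality,
$$\tau^2\le\Delta\sum_m b_m^2(y_m+y'_m)\le\Delta N(40\kappa+\tau).$$
Hence $\Delta\ge d^2/(160N(\kappa+d))\ge1/(480r)$. Since $W(y')\ge W((y+y')/2)$, inequality (3.1) yields $W(y')-W(y)\ge1500r\Delta>3$. This proves (3.2).

Now let $X=b^T(y(Y)-\bar y)$, so that $E[X]=0$. Define
$$h_+=\frac{Z(Q\cap\{b^T(y-\bar y)\ge d\})}{Z(Q)},\qquad h(t)=\frac{Z(Q\cap\{b^T(y-\bar y)\le t\})}{Z(Q)}.$$
Clearly $h(t)\ge\Pr[X\le t]$. The integrand defining $h(t)$ is jointly log-concave in $(Y,t)$. Marginals of log-concave functions are log-concave [17], so $h$ is log-concave. From (3.2) and $\exp(-3)<1/20$ we get
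$$h_+\le\Pr[X>d/2]+\tfrac1{10},\qquad h(0)\le\Pr[X\le d/2]+\tfrac1{10}.$$

Suppose that $h_+>19/20$. Then $\Pr[X\le d/2]<3/20$, and so $h(0)<1/4$. A median $t_0$ of $X$ is then positive, and $h(t_0)\ge1/2$. Log-concavity gives $h(-t)\le\frac14\,2^{-t/t_0}$ for $t\ge0$. Therefore
$$E[\max\{-X,0\}]\le\frac{t_0}{4\ln2}<\frac{t_0}2\le E[\max\{X,0\}],$$
which contradicts $E[X]=0$. Thus $\ln h_+\le\ln(19/20)\le-1/20$. ∎

**Lemma 3.** If $c^\circ$ solves a list of $T$ cuts, then for all $\theta$,
$$\Lambda_r(\theta)-\theta^Tc^\circ\ge-r\ln(10\nu)-\frac{rT}{200\nu},$$
and the left side tends to infinity with $\|\theta\|$. Moreover,
$$\Lambda_r(0)\le r\ln(9/r)+9000\,r\ln(2D/r).$$

*Proof.* The last inequality holds because $GQ$ has volume at most $3^r/r!\le(9/r)^r$ and $H\le3\ln(2D/r)$ on $Q$. The growth in $\theta$ holds because $H\ge0$ and $c^\circ+y^0$ is an interior point of $Q$.

For $\xi\in\mathbb R^r$, let $J\xi\in\mathbb R^D$ spread each component of $\xi$ evenly over its group, so that $GJ\xi=\xi$. Consider the symmetric set
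$$\Xi=\{\xi\mid\|\xi\|_\infty\le1/(2\nu),\ \ |b^TJ\xi|\le\rho(b)\text{ for every cut }b\}.$$
For $\xi\in\Xi$ we have $|J\xi|\le y^0$, and hence $c^\circ+y^0+J\xi\in Q$. By Jensen's inequality,
$$\Lambda_r(\theta)\ge\theta^Tc^\circ+\ln\operatorname{vol}\Xi.$$

If $N<D$, then $\|J^Tb\|_2^2\le N\|J^Tb\|_1\le2rN\bar b$. If $N=D$, then $r=D$ and $\|J^Tb\|_2^2\le rN\bar b^2$. In both cases $\|J^Tb\|_2^2\le r\nu\rho(b)^2$.

Let $\xi$ have independent centered Gaussian components with standard deviation $1/(20\nu)$. By Chebyshev's inequality, each coordinate condition in $\Xi$ fails with probability at most $1/100$. Each cut condition fails with probability at most $r/(400\nu)$. Šidák's inequality [19] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Dividing by the maximum of the density, we obtain
$$\operatorname{vol}\Xi\ge\Big(\frac{0.99\sqrt{2\pi}}{20\nu}\Big)^r\Big(1-\frac r{400\nu}\Big)^T\ge(10\nu)^{-r}\exp\Big\{-\frac{rT}{200\nu}\Big\}.\qquad∎$$

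We now combine several scales. Choose finitely many integers $r_i\in[N,r_*]$, weights $w_i>0$, and a continuous concave function $\chi\ge0$ on $\Pi$. The *potential* of a solvable list is
$$\Phi=\min_{(\theta_i)}\ \max_{c\in\Pi}\Big\{\chi(c)+\sum_i w_i\big(\Lambda_{r_i}(\theta_i)-\theta_i^Tc\big)\Big\}.\tag{3.3}$$
Taking $c=c^\circ$ and using Lemma 3, we see that the minimum is attained.

At a minimizer, zero is a subgradient of the function being minimized. The maximizers in (3.3) form a convex set, so one of them satisfies
$$\nabla\Lambda_{r_i}(\theta_i)=c\quad\text{for all }i.\tag{3.4}$$
For each list we fix such a point $c$ and call it the *center*. All probes in Sections 4–7 are made at the current center. Put
$$E_r=r\ln(90\nu/r)+9000\,r\ln(2D/r).$$

**Lemma 4.** The following statements hold for solvable lists.

(a) In passing from the empty list to a list of $T$ cuts, $\Phi$ decreases by at most $\max\chi+\sum_i w_i\big(E_{r_i}+r_iT/(200\nu)\big)$.

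(b) A cut of depth $v$ at the center decreases $\Phi$ by at least $w_i/20$, for any $i$ with $r_i\ge\min\{D,N/v^2\}$.

(c) If appending cuts moves the center from $c$ to $c'$, then $\Phi$ decreases by at least $2\chi(\frac{c+c'}2)-\chi(c)-\chi(c')$.

*Proof.* For (a), apply Lemma 3, taking all $\theta_i=0$ for the empty list and $c=c^\circ$ for the final one. For (b), keep the old $\theta_i$ and apply Lemma 2 with (3.4).

For (c), let $\varphi(\cdot)$ be the expression in braces in (3.3), for the old list and its minimizer $(\theta_i)$. Then $\Phi=\varphi(c)\ge\varphi(\frac{c+c'}2)$. Use primes for the new list. By (3.4), $\theta_i'$ minimizes $\Lambda'_{r_i}(\theta)-\theta^Tc'$. Since $\Lambda'_{r_i}\le\Lambda_{r_i}$, it follows that $\Phi'\le\varphi(c')$. Hence
$$\Phi-\Phi'\ge2\varphi\Big(\frac{c+c'}2\Big)-\varphi(c)-\varphi(c'),$$
and the affine part of $\varphi$ cancels. ∎

## 4. The simple iteration and its analysis.

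In this section $\chi=0$, and the scales are
$$r_i=\min\{D,4^iN\},\qquad w_i=2^{-i},\qquad i=0,\dots,I.$$

**Simple iteration.** Draw a block $k$ from the distribution $\pi$ at the center, and probe it. The *gain* $g$ is the depth of the resulting cut, or zero if there is none. ∎

Call a threshold $\lambda$ *high* if $\lambda^*\le(1-22\delta)\lambda$. Consider the following condition on the answers that the $K$ solvers would give at the current center:
$$\text{all solvers succeed, and}\quad\sum_k p^Ta^k\le\tfrac12-8\delta.\tag{4.1}$$

**Theorem 1.** Suppose that simple iterations are performed, starting from the empty list and with arbitrary thresholds, while the list is solvable. Then their total gain is $O(\delta C_\delta)$. A high threshold implies (4.1), and (4.1) implies that the conditional expected gain is at least $\delta$.

*Proof.* For a cut of depth $v\in[\delta,1]$, take $i=\lceil\log_2(1/v)\rceil$ in Lemma 4(b). The potential decreases by at least $v/40$. Also,
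$$\sum_i\frac{w_ir_i}{200\nu}\le\frac{\delta^2}{200}\sum_{i=0}^I2^i\le\frac\delta{100}\le\frac v{100}.$$
Summing over the cuts of a solvable list and using Lemma 4(a), we get
$$\Big(\frac1{40}-\frac1{100}\Big)\sum v\le\sum_i2^{-i}E_{r_i}.$$

If $4^iN\le D$, then $2^{-i}=\sqrt{N/r_i}$, and the $i$-th term on the right is
$$O\Big(\sqrt{Nr_i}\,\big(\ln(2r^*/r_*)+\ln(r_*/r_i)\big)\Big).$$
These $r_i$ form a geometric sequence bounded by $r_*$. By (2.1), their terms sum to $O(\delta C_\delta)$. The remaining indices have $r_i=D=r_*$ and total weight at most $2\sqrt{N/D}$, so they also contribute $O(\delta C_\delta)$. A last cut that makes the list unsolvable adds at most one.

If $\lambda$ is high, then $x^{*k}\in B^k_\lambda$ for all $k$, so all solvers succeed. Furthermore,
$$\sum_kp^Ta^k\le(1+\delta)(\tfrac12+2\delta)(1-22\delta)\le\tfrac12-8\delta.$$
Finally, $g\ge v-\delta$ for every successful probe. Under (4.1) this gives
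$$E[g]\ge\tfrac12-\sum_kp^Ta^k-7\delta\ge\delta.\qquad∎$$

## 5. A variant that stays with one block.

For large $q$ the cuts can have large entries, although $f^k(x^{*k})\le\lambda^*e$ for every $q$. The next iteration takes advantage of this. Assume that $\nu>D$, and put
$$\psi(t)=(1+t)\ln(1+t)-t\ln t,\qquad \ell=1+\ln(1+D/K).$$
We have $\psi\ge0$ and $-\psi''(t)=1/(t(1+t))$. By concavity, for every $\alpha>0$ and $c\in\Pi$,
$$\sum_m\psi(\alpha c_m)\le D\psi(\alpha/D)\le\alpha\big(1+\ln(1+D/\alpha)\big).\tag{5.1}$$

In (3.3) we now use the single scale $r=D$ with weight one, together with
$$\chi(c)=\frac{L_\delta}{K\ell}\sum_m\psi(Kc_m)\le L_\delta.$$
For $c,c'\in\Pi$ define
$$\Gamma(c,c')=\sum_m\Big[2\psi\Big(K\frac{c_m+c'_m}2\Big)-\psi(Kc_m)-\psi(Kc'_m)\Big].$$

**Persistent iteration.** Draw $k$ from the distribution $\pi$ at the center $c$. Probe block $k$ repeatedly, updating the center after each cut. If the list becomes unsolvable, stop with gain $g=1$. If a probe at a center $c'$ yields no cut, stop with gain $g=\min\{1,\sqrt{200\,\Gamma(c,c')}\}$. ∎

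**Theorem 2.** Let $\nu>D$. Suppose that persistent iterations are performed, starting from the empty list and with arbitrary thresholds, while the list is solvable. Then they produce $O(L_\delta)$ cuts, and their total gain is $O(\sqrt{K\ell L_\delta})$. At a high threshold, the conditional expected gain is at least $\delta$.

*Proof.* Consider a solvable list of $T$ cuts. By Lemma 4(a) and (b), the total decrease of $\Phi$ lies between $T/20$ and $L_\delta+E_D+T/200$. Since $E_D=O(L_\delta)$, both $T$ and this decrease are $O(L_\delta)$.

By Lemma 4(c), the values of $\Gamma$ over all iterations therefore sum to $O(K\ell)$. At most $T$ of them are nonzero. The Cauchy–Schwarz inequality now bounds the total gain as claimed.

Let $\lambda$ be high, and put
$$a^{*k}=f^k(x^{*k})/\lambda\le e,\qquad t_k=\frac{z_k-p^Ta^{*k}}{\pi_k}-8\delta\le1.$$
Then
$$\sum_k\pi_kt_k\ge\tfrac12-(\tfrac12+2\delta)(1-22\delta)-8\delta\ge\delta.$$
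It thus suffices to show that $g\ge t_k$ when block $k$ is drawn. We may assume that $t_k>0$ and that the iteration ends at a center $c'=(u',z')$. Let $p'$ and $\pi'$ be the corresponding prices and distribution.

The last probe succeeds and yields no cut. By the solver's guarantee,
$$z'_k-(1+\delta)p'^Ta^{*k}<7\delta\pi'_k.\tag{5.2}$$
Let $h=(a^{*k},e_k)\in[0,1]^D$ and $\tau=h^T|c'-c|$. Since $t_k>0$, we have $p^Ta^{*k}\le z_k\le\pi_k$. Hence $h^Tc\le2\pi_k$, and both $p'^Ta^{*k}$ and $\pi'_k$ are at most $\pi_k+\tau$. Now (5.2) implies
$$(t_k+8\delta)\pi_k-\tau\le z'_k-p'^Ta^{*k}<8\delta(\pi_k+\tau),$$
so $\tau\ge t_k\pi_k/2$.

Let $X_m=K\max\{c_m,c'_m\}$. The $m$-th term of $\Gamma=\Gamma(c,c')$ is at least
$$\frac{K^2(c_m-c'_m)^2}{4X_m(1+X_m)}.$$
Also $h^TX\le K(2\pi_k+\tau)$, and this upper bound is at least one. By the Cauchy–Schwarz inequality,
$$(K\tau)^2\le4\Gamma\sum_mh_m^2X_m(1+X_m)\le8\Gamma K^2(2\pi_k+\tau)^2.$$
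Since $\tau/(2\pi_k+\tau)\ge t_k/5$, we conclude that $\Gamma\ge t_k^2/200$. ∎

## 6. Two search procedures.

A binary search for $\lambda^*$ would introduce an extra factor. Our first procedure avoids it by raising the threshold while keeping a single list. It may use either kind of iteration throughout. Let $V$ be the corresponding bound on the total gain, from Theorem 1 or Theorem 2.

**Algorithm $\mathcal U(\lambda_0,\delta)$:**

*Step 0.* Start with the empty list, $\lambda=\lambda_0$ and $\sigma=0$.

*Step 1.* Perform one iteration with threshold $\lambda$. If the list is unsolvable, return the point given by Lemma 1.

*Step 2.* Add $\delta/2-g$ to $\sigma$. If $\sigma\ge3$, multiply $\lambda$ by $1+\delta$ and reset $\sigma$ to zero. Go to Step 1. ∎

**Lemma 5.** Let $0<\lambda_0\le\lambda^*$. Algorithm $\mathcal U$ performs an expected number of $O(V/\delta+\delta^{-2}\ln(2\lambda^*/\lambda_0))$ iterations. Its output satisfies
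$$\lambda(x)\le\frac{(1+\delta)^{1+j}}{1-22\delta}\,\lambda^*,$$
where $j\ge0$ is a random integer with $\Pr[j\ge i]\le20^{-i}$.

*Proof.* Let $j$ be the number of times a high threshold is raised. At a high threshold $E[g]\ge\delta$, and $\exp(-g)\le1-g/2$ on $[0,1]$. Hence $\exp\sigma$ is a supermartingale while that threshold is in force. By the maximal inequality, $\sigma$ reaches $3$ with conditional probability at most $\exp(-3)<1/20$. This proves the tail bound.

The first high threshold is at most $(1+\delta)\lambda^*/(1-22\delta)$, so Lemma 1 gives the bound on $\lambda(x)$.

The counter $\sigma$ never exceeds $4$. After $t$ iterations, $t\delta/2-V$ is therefore at most four times the number of thresholds used. That number is $j+O(\delta^{-1}\ln(2\lambda^*/\lambda_0))$. ∎

The second procedure supplies certified lower bounds on $\lambda^*$.

**Algorithm $\mathcal T(\lambda,\delta)$:** Start with the empty list and repeat the following steps.

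*Step 1.* With probability $1/K$, call all $K$ solvers at the center, without appending cuts. If these calls violate (4.1), report that $\lambda$ is not high and stop.

*Step 2.* Perform a simple iteration with threshold $\lambda$. If the list is unsolvable, return the point given by Lemma 1. ∎

**Lemma 6.** Algorithm $\mathcal T$ either returns $x\in B$ with $\lambda(x)\le\lambda$, or correctly reports that $\lambda^*>(1-22\delta)\lambda$. It makes $O(C_\delta)$ calls in expectation.

*Proof.* Correctness follows from Lemma 1 and Theorem 1. A round in which (4.1) holds has expected gain at least $\delta$, so the expected number of such rounds is $O(C_\delta)$. Any other round stops the algorithm with probability at least $1/K$, so there are at most $K=O(C_\delta)$ of them in expectation. Each round makes at most two calls in conditional expectation. ∎

## 7. The overall approximation schemes and their complexity.

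**Scheme $\mathcal{LS}(\varepsilon)$:**

*Step 0.* Call each solver with $p=e$ and $\mu=\infty$, obtaining $\hat x$. Put $\lambda_0=e^Tf(\hat x)/(2M)$.

*Step 1.* Let $x$ be the output of $\mathcal U(\lambda_0,1/64)$ with simple iterations.

*Step 2.* For $\delta=2^{-6},2^{-7},\dots$, ending with the first $\delta\le\varepsilon/64$, perform the following phase. Run $\mathcal T((1-\delta)\lambda(x),\delta)$ repeatedly, replacing $x$ by its output, until it reports that its threshold is not high. After the last phase, return $x$. ∎

**Scheme $\mathcal{MS}(\varepsilon)$:** Let $\delta$ be the largest power of two not exceeding $\varepsilon/64$. If $\nu\le D$, run $\mathcal{LS}(\varepsilon)$. Otherwise obtain $x_0$ from $\mathcal{LS}(1)$, and run $\mathcal U(\lambda(x_0)/2,\delta)$ with persistent iterations. ∎

**Theorem 3.** Let $\varepsilon\in(0,1]$ and $1\le q\le\infty$. Suppose that $(\varepsilon/128,q)$-good block solvers, as defined in Section 2, are available.

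(a) Scheme $\mathcal{LS}$ solves $(\mathcal P_\varepsilon)$ with an expected number of $O(L\sqrt{1+n/D})$ calls.

(b) Scheme $\mathcal{MS}$ returns a point of $B$ that solves $(\mathcal P_\varepsilon)$ with probability at least $19/20$. Its expected number of calls is
$$O\big(L+\varepsilon^{-1}\sqrt{KL\ln(2/\varepsilon)}+\varepsilon^{-2}\big).$$

*Proof.* Every value of $\delta$ used exceeds $\varepsilon/128$, so the solvers are $(\delta,q)$-good. For the smallest value we have $\nu=\Theta(n)$, and hence $L_\delta=\Theta(L)$.

(a) Step 0 makes $K$ calls and gives $\lambda^*/(2M)\le\lambda_0\le\lambda^*$. Since $\ln M\le L_{1/64}$, Lemma 5 shows that Step 1 makes $O(C_{1/64})$ calls in expectation. It also shows that $E[\ln(\lambda(x)/\lambda^*)]=O(1)$ after this step.

By Lemma 6, each phase ends with $\lambda^*>(1-23\delta)\lambda(x)$. For the last phase this implies $\lambda(x)\le(1+\varepsilon)\lambda^*$.

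Every run of $\mathcal T$ in a phase, except the last, multiplies $\lambda(x)$ by at most $1-\delta$. The first phase therefore has $O(1)$ runs in expectation. Each later phase starts with $\lambda^*>(1-46\delta)\lambda(x)$, and so also has $O(1)$ runs. By (2.1),
$$C_{2^i\delta}=O\big((i+1)2^{-i}C_\delta\big).$$
Thus the bound for the last phase dominates the total.

(b) If $\nu\le D$, part (a) gives $O(L)$ calls. Let $\nu>D$. Then $\mathcal{LS}(1)$ makes $O(L)$ calls in expectation, and $\lambda^*/2\le\lambda(x_0)/2\le\lambda^*$. Since $(1+\delta)/(1-22\delta)\le1+\varepsilon$, Lemma 5 gives the probability of success.

The number of calls made by $\mathcal U$ is at most the number of iterations plus the number of cuts. By Theorem 2 and Lemma 5, its expectation is
$$O\big(L+\varepsilon^{-1}\sqrt{K\ell L}+\varepsilon^{-2}\big).$$
If $D/K\le\varepsilon^{-4}$, then $\ell=O(\ln(2/\varepsilon))$. Otherwise $K\varepsilon^{-2}\ell\le\ell\sqrt{KD}=O(D)=O(L)$, and the middle term is $O(L)$. ∎

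Suppose that the coupling functions are additively separable, with at most $S$ variables of a block in any constraint. By [6, Proposition 1], a box-block solver with feasibility tolerance $q$ is then a block solver with tolerance $qS$. This gives the counterpart of [6, Corollary 1].

**Corollary 1.** For such functions, Theorem 3 holds for box-block solvers, with $qS$ in place of $q$. ∎

## 8. A lower bound.

As in [10], we consider schemes that learn about the blocks only through the solvers, and that output for each block a convex combination of its returned points. Such a scheme makes at least $K$ calls.

For a stronger bound, we embed nested one-dimensional functions of the kind used by Nemirovski and Yudin [16] into the price simplex. Their random parameters are exposed one at a time, in the spirit of [2].

**Lemma 7.** For all integers $h,s\ge1$ there is a $\pm1$ matrix $A$, with $100h2^s$ rows and $sh$ columns, such that the convex hull of its rows contains $[-\gamma,\gamma]^{sh}$, where $\gamma=1/(2\sqrt h)$.

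*Proof.* Let $\omega_1,\dots,\omega_{100h}$ be independent uniform sign vectors in $\mathbb R^h$. Khintchine's inequality [20] gives $E|\omega_1^Ty|\ge\|y\|_2/\sqrt2$. Symmetrization and the contraction principle [12] give
$$E\sup_{\|y\|_2\le1}\Big(E|\omega_1^Ty|-\frac1{100h}\sum_j|\omega_j^Ty|\Big)\le2E\Big\|\frac1{100h}\sum_j\omega_j\Big\|_2\le\frac15.$$
So we can fix the $\omega_j$ such that, for all $y$, the average of $|\omega_j^Ty|$ is at least $\|y\|_2/2$.

Take as rows all vectors $(\pm\omega_j,\dots,\pm\omega_j)$ with $s$ arbitrary signs. For any $y=(y^1,\dots,y^s)$, some row has inner product with $y$ at least $\frac12\sum_i\|y^i\|_2\ge\gamma\|y\|_1$. The inclusion follows by separation. ∎

**Theorem 4.** Let $qK\ge2$, $M\ge\max\{K,202\}$ and $\varepsilon\le1/72$. Suppose that a scheme of the above kind solves $(\mathcal P_\varepsilon)$ with probability at least $1/2$ on every instance. Then it makes $\Omega(L)$ calls in expectation on some linear instance with $(0,q)$-good solvers.

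*Proof.* Put
$$R=\Big\lfloor\min\Big\{\frac{qK}2,\frac M{202}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\min\Big\{\frac M{202R},\frac1{(72\varepsilon)^2}\Big\}\Big\rfloor.$$
Let $s$ and $J$ be the largest integers with $101Rh2^s\le M$ and $81\cdot64^Jh\le\varepsilon^{-2}$. All four integers are positive, and
$$Rh=\Theta(\min\{D,n\}),\qquad 2^s=\Theta\Big(\frac D{Rh}\Big),\qquad 64^J=\Theta\Big(\frac n{Rh}\Big).$$
Hence $RhsJ=\Theta(L)$. Take $A$ and $\gamma$ from Lemma 7.

*One coordinate.* Given signs $\sigma_0,\dots,\sigma_{J-1}$, define for $0\le j\le J$
$$m_j=\frac\gamma2\sum_{i<j}\sigma_i4^{-i},\qquad \eta_j=\frac\gamma4\sum_{i<j}8^{-i},$$
and for $j<J$
$$\phi_j(t)=\eta_j+\sigma_j2^{-j}(t-m_j),\qquad \underline\phi_j(t)=\eta_j-2^{-j}|t-m_j|.$$
The function $\underline\phi_j$ depends only on the first $j$ signs. By the triangle inequality $\underline\phi_j\le\underline\phi_{j+1}$, so $\underline\phi_j\le\phi_i$ for all $i\ge j$. For each $t$, at least one value of $\sigma_j$ gives $\phi_j(t)=\underline\phi_j(t)$. Furthermore,
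$$|m_J|\le\gamma,\qquad \phi_j(m_J)\ge\eta_j+\frac\gamma3\,8^{-j}\ge\eta_J.\tag{8.1}$$
Put $\zeta=\eta_J-\eta_{J-1}=8^{-J}/\sqrt h$. By the choice of $J$, we have $\zeta\ge9\varepsilon$.

*The instance.* There are $R$ groups of main resources, each indexed by the rows of $A$. Let $p=(p^1,\dots,p^R)$ be a price vector on them with $e^Tp=1$. Put $P_i=e^Tp^i$ and $t_{il}=R(A^Tp^i)_l$. Each pair $(i,l)$ receives its own $J$ independent uniform signs, and hence its own functions $\phi_j^{il}$.

We specify columns by their costs at $p$:
$$1+RP_i+\phi_j^{il}(t_{il}),\qquad 1+RP_i+\eta_J,\qquad 2+\eta_J-\zeta/3.$$
The last column is called *special*. Evaluating at the vertices of the simplex shows that all entries lie in $[0,4R]$.

Take $K'=\min\{K,2R\}$ blocks. Each is the convex hull of these columns divided by $K'$, and each also uses exactly $2$ units of a private resource. The maps $f^k$ are identities. At most $M$ resources are used, and we pad the instance with unused resources and zero blocks.

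For these $K'$ blocks, $B^k_\mu$ is empty when $\mu<2$. When $\mu\ge2$ we have $B^k_{q\mu}=B^k$, because $4R/K'\le2q$. The solver fails in the first case and returns a cheapest column in the second. Ties are broken by a fixed order in which, for each pair $(i,l)$, smaller $j$ come first. If all main prices vanish, the solver returns a fixed column of the second kind. This solver is $(0,q)$-good.

The special column shows that $\lambda^*\le2+\eta_J-\zeta/3<3$. By Lemma 7 and (8.1), there is a price vector with all $P_i=1/R$ at which every other column costs at least $2+\eta_J$. This exceeds $(1+\varepsilon)\lambda^*$. A successful scheme must therefore receive the special column.

*Exposing the signs.* We simulate a call as follows. The candidates are all columns determined by the signs exposed so far, together with some placeholders. A pair $(i,l)$ with $j<J$ exposed signs has a placeholder of cost $1+RP_i+\underline\phi^{il}_j(t_{il})$, which takes the place of its $j$-th column in the order.

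If the best candidate is a column, then it is the solver's answer, because no undetermined column beats its placeholder. If the best candidate is a placeholder, we expose its next sign and repeat. With probability at least $1/2$ the new column has the same cost as the placeholder, and it is then the answer. Each call thus exposes at most two signs in conditional expectation.

Suppose that the special column is returned while a fraction $\alpha$ of the groups have unexposed signs. Averaging the best candidates of the $R$ groups gives
$$2+\eta_J-\zeta/3\le2+\eta_J-\alpha\zeta.$$
Hence $\alpha\le1/3$, and at least $\frac23RhsJ$ signs have been exposed. This happens with probability at least $1/2$. Averaged over the signs, the expected number of calls is therefore at least $RhsJ/6$. ∎

The optimality claims of Section 1.3 now follow. If $M\ge qK/\varepsilon^2$, then (1.2) is $O(L)$. If $M\ge K\varepsilon^{-2}\ln(2/\varepsilon)$, then (1.3) is $O(L)$. For fixed $\varepsilon$, the bound (1.2) is $O(L)$ when $K\le M$, and $O(K)$ when $K>M$.

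## 9. Remarks.

**9.1. Implementation issues.** Part of the improvement needs no integration.

**Proposition 1.** For finite $q$, scheme $\mathcal{LS}$ can be modified to make
$$O\big(qK\varepsilon^{-2}\ln(2+M/(qK))\big)$$
calls in expectation, with each center given by an explicit formula in the roots of two monotone scalar equations.

*Proof.* Let $\alpha=2qK$, and let $y$ be $\delta/(20\alpha)$ times the sum of the cuts in the list. Take as center the maximizer in
$$\Psi=\max_{c\in\Pi}\Big\{\alpha y^Tc+\sum_m\psi(\alpha c_m)\Big\}.$$
It satisfies $\alpha c_m=1/(\exp\{\beta_m-y_m\}-1)$. The Lagrange multiplier $\beta_m$ takes one value on the resources and another on the blocks, and these two values are determined by $e^Tu=e^Tz=1/2$.

Append a cut $b$ of depth $v$, and apply weak duality with the same multipliers. The change in $\Psi$ is at most $-\sum_m\ln(1-s_m)$, where
$$s_m=\alpha c_m\big(\exp\{\delta b_m/(20\alpha)\}-1\big).$$
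By (2.2), $\sum_m|s_m|\le\delta/5$ and $\sum_ms_m\le\delta b^Tc/20+\delta^2/200$. Since $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$, and $b^Tc\le-v-2\delta$, the change is at most $-\delta v/20$.

By (5.1), $\Psi$ becomes negative after a total gain of $O(\delta^{-1}\alpha\ln(2+D/\alpha))$. We use the test $\Psi<0$ in place of unsolvability. When it holds, $y^Tc<0$ on all of $\Pi$. Averaging the points behind each block's cuts, with weights proportional to the values $1/\pi_k$ used in those cuts, then gives $\lambda(x)\le\lambda$. The proofs of Lemmas 5 and 6 and of Theorem 3(a) apply with this bound on the total gain. ∎

**9.2. Open questions.** We have not determined the optimal number of calls when $\varepsilon$ tends to zero and $M<K\varepsilon^{-2}\min\{q,\ln(2/\varepsilon)\}$. We also do not know whether (1.3) can be attained by a Las Vegas scheme, or (1.2) by a deterministic one.

## 10. References.

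[1] D. Blankenburg, "Resource sharing revisited: local weak duality and optimal convergence", *Proc. ESA 2022*, LIPIcs 244, pp. 20:1–20:14.

[2] G. Braun, C. Guzmán and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory", *IEEE Transactions on Information Theory* 63 (2017).

[3] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier", *Proc. COLT 2015*.

[4] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings", arXiv:2609.20687 (2026).

[5] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces", *Mathematics of the USSR-Sbornik* 64 (1989).

[6] M. D. Grigoriadis and L. G. Khachiyan, "Fast approximation schemes for convex programs with many blocks and coupling constraints", DIMACS Technical Report 91-24 (1991); *SIAM Journal on Optimization* 4 (1994). Statement numbers refer to the report.

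[7] M. D. Grigoriadis and L. G. Khachiyan, "Coordination complexity of parallel price-directive decomposition", *Mathematics of Operations Research* 21 (1996).

[8] A. Grønlund, K. G. Larsen and A. Mathiasen, "Optimal minimal margin maximization with boosting", *Proc. ICML 2019*; arXiv:1901.10789.

[9] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics* 10 (1960).

[10] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms", *SIAM Journal on Computing* 44 (2015).

[11] V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow", arXiv:2611.01920 (2026).

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[13] T. Leighton, F. Makedon, S. Plotkin, C. Stein, É. Tardos and S. Tragoudas, "Fast approximation algorithms for multicommodity flow problems", *Journal of Computer and System Sciences* 50 (1995).

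[14] A. Liu, R. Paes Leme and J. Schneider, "Optimal contextual pricing and extensions", *Proc. SODA 2021*.

[15] D. Müller, K. Radke and J. Vygen, "Faster min-max resource sharing in theory and practice", *Mathematical Programming Computation* 3 (2011).

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] A. Prékopa, "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum (Szeged)* 34 (1973).

[18] T. Radzik, "Fast deterministic approximation for the multicommodity flow problem", *Mathematical Programming* 78 (1997).

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *Journal of the American Statistical Association* 62 (1967).

[20] S. J. Szarek, "On the best constants in the Khinchin inequality", *Studia Mathematica* 58 (1976).

[21] J. Villavicencio and M. D. Grigoriadis, "Approximate structured optimization by cyclic block-coordinate descent", in *Applied Mathematics and Parallel Computing*, Physica-Verlag, 1996.
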